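# A SHORT PROOF OF THE STRUCTURED RESTRICTED EIGENVALUE CONDITION FOR MATRIX COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The structured Lasso of Zhao and Leng (2014) selects rows and columns in regression with a matrix covariate. Its theory rests on the theorem that Gaussian designs satisfy a structured restricted eigenvalue condition. We give a short, self-contained proof of this theorem. Each normalized error matrix is written as the mean of a random element of one finite set, so that a chi-square estimate and a union bound suffice. No covering numbers, Gaussian widths or empirical process theorems are needed, and two parameters drop out of the sample size. The first step of the proof also gives sharper error bounds for the estimator. Where the printed statements need correction, we show this by examples.

*Key words and phrases:* Matrix covariates, Maurey's empirical method, non-asymptotic bounds, restricted eigenvalues, structured Lasso.

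## 1. Introduction

When a covariate is a $p\times q$ matrix, it can have far more entries than there are observations, while only a few of its rows and columns affect the response. A natural model for such data is
$$Y_i=\alpha^TX_i\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with sparse $\alpha$ and $\beta$. Zhao and Leng (2014) proposed the structured Lasso for this model. Their Theorem 1 bounds its error under a structured form of the restricted eigenvalue (RE) condition of Bickel, Ritov, and Tsybakov (2009). Their Theorem 2, the main technical result, gives a sample size at which Gaussian designs satisfy that condition.

Their argument, laid out in their Section 4, has four stages. The error vector is sorted into blocks, sparse Kronecker products are covered by a net, and a Gaussian width is estimated. The width is then passed to the uniform deviation theorem of Mendelson, Pajor, and Tomczak-Jaegermann (2007), which rests on generic chaining.

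Several proofs are known for the unstructured RE condition. Zhou (2009) used the same deviation theorem, and Raskutti, Wainwright, and Yu (2010) used Gordon's comparison inequality. Rudelson and Zhou (2013) and Oliveira (2013) used Maurey's empirical method (Pisier (1981)) to reduce the problem to a uniform bound over sparse vectors, which is proved separately. For sparsity $s_0$, these results need at least of order $s_0\log(pq/s_0)$ observations. This matches the structured bound when $s_0\le\max(p,q)^{1-c}$ for a fixed $c>0$, but not in general. At $p=q=s_0$, for example, it is $p\log p$ instead of $p$. For isotropic measurements of matrices that are both sparse and of low rank, related bounds were obtained from entropy estimates by Lee, Wu, and Bresler (2013), Fornasier, Maly, and Naumova (2018), and Maly (2021).

Our proof also uses Maurey's method. Its closest predecessor is the transfer principle of Oliveira (2013, Lemma 5.1), which averages a quadratic inequality over a random sparse approximation. We depart from it in two ways.

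1. We sample the row and column factors separately, which retains the saving due to the matrix structure.
2. We insert two independent samples into a bilinear form. There is then no diagonal correction, and only finitely many pairs of matrices have to be controlled.

Bounding a bilinear form through convex combinations of grid points is itself a familiar device; see Feige and Ofek (2005). The contribution here is the combination of these ideas with an elementary splitting of the error matrix.

Section 2 recalls the estimator and Section 3 states the results. Section 4 contains the entire proof of the main theorem. Section 5 shows why the printed statements need correction, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. The Structured Lasso

In (1.1), let the $V_i=\mathrm{vec}(X_i)$ be i.i.d. $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and may be singular. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design. Let $\mathbb V=(V_1,\dots,V_n)^T$, and let $\mathbb Y$ and $\varepsilon$ be the vectors of responses and errors. We take $p,q\ge2$ and put $M=\max(p,q)$.

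We identify a matrix with its vectorization, so that $xy^T$ is $y\otimes x$. Norms of matrices are entrywise; in particular, $\|xy^T\|_1=\|x\|_1\|y\|_1$. Write $\theta=\alpha\beta^T$, and let $s_0\ge1$ be the number of its nonzero entries.

Let $y_{(1)}$ denote an entry of $y$ of largest absolute value, and let
$$\mathcal E=\{(x,y)\in R^p\times R^q:\ \|x\|_1=1,\ y_{(1)}\ge0\}.$$
The true pair $(\alpha,\beta)$ is taken in $\mathcal E$. The structured Lasso is a global minimizer
$$(\hat\alpha,\hat\beta)\in\arg\min_{(x,y)\in\mathcal E}\ \frac1n\|\mathbb Y-\mathbb V(y\otimes x)\|_2^2+\lambda_n\|x\|_1\|y\|_1. \tag{2.1}$$

## 3. Properties of the Global Minimizer

The error $\hat\alpha\hat\beta^T-\theta$ belongs to
$$\mathcal J_0=\{xy^T-\alpha\beta^T:\ x\in R^p,\ y\in R^q\},$$
so the design has to be controlled only on this set. Fix $k_0>0$.

**Structured RE condition** ($SRE(s_0,k_0)$). For some $\kappa>0$,
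$$\|\mathbb Vu\|_2\ge\kappa\sqrt n\,\|u_S\|_2$$
whenever $u\in\mathcal J_0$, $|S|\le s_0$ and $\|u_{S^c}\|_1<k_0\|u_S\|_1$.

### 3.1. Error bounds

**Theorem 1.** *Suppose that $SRE(s_0,3)$ holds with constant $\kappa$ and that $\|\mathbb V^T\varepsilon\|_\infty/n<\lambda_n/4$. Put $B_0=4/\kappa^2$, and let $\tau\in\{-1,1\}$ minimize $\|\tau\hat\alpha-\alpha\|_1$. Then*
$$\|\tau\hat\alpha-\alpha\|_1\le\frac{B_0\lambda_ns_0}{\|\beta\|_1},\qquad \|\tau\hat\beta-\beta\|_1\le\frac32B_0\lambda_ns_0 .$$
*Moreover, $\tau=1$ if $\max_j\beta_j+\min_j\beta_j>3B_0\lambda_ns_0$.*

Theorem 1 of Zhao and Leng (2014) has the larger right sides $2B_0\lambda_ns_0/|\beta_{(1)}|$ and $B_0\lambda_ns_0(1+2\|\beta\|_1/|\beta_{(1)}|)$. We have made three corrections to its statement.

- The constant $B_0$ is printed there as $4\kappa^2$. The corresponding constant in Zhou (2009, Theorem 3.1) involves the reciprocal of a restricted eigenvalue.
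- The printed noise threshold is $\lambda_n$, which is too large (Example 2).
- The sign $\tau$ is omitted there, but it is needed in general (Example 3).

The second correction amounts to multiplying their tuning parameter by four. Take $\lambda_n=4(1+\delta_0)\sigma\sqrt{2(1+\nu)\log(pq)/n}$ with $\delta_0,\nu>0$, and condition on a design whose columns have norm at most $(1+\delta_0)\sqrt n$. By the normal tail bound and a union bound, the noise condition then holds with probability at least $1-(pq)^{-\nu}$.

### 3.2. Sufficient sample size

Write $\langle u,v\rangle_\Sigma=u^T\Sigma v$ and $\|u\|_\Sigma=\|\Sigma^{1/2}u\|_2$.

**RE condition on $\Sigma$.** We assume that
$$K=\min\Big\{\frac{\|u\|_\Sigma}{\|u_S\|_2}:\ u\ne0,\ |S|\le s_0,\ \|u_{S^c}\|_1\le k_0\|u_S\|_1\Big\}>0. \tag{3.1}$$
Taking a coordinate vector for $u$ shows that $K\le1$. The following is the main theorem.

**Theorem 2.** *Assume (3.1), and let $0<\gamma\le1$. If*
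$$n\ge\frac{2^{17}(1+k_0)^2}{\gamma^2K^2}\,s_0\log\Big(e+\frac{eM}{s_0}\Big), \tag{3.2}$$
*then, with probability at least $1-\exp(-\gamma^2n/256)$,*
$$\Big|\frac1n\|\mathbb Vu\|_2^2-\|u\|_\Sigma^2\Big|\le\frac\gamma2\|u\|_\Sigma^2 \tag{3.3}$$
*for all $u\in\mathcal J_0$ such that $\|u_{S^c}\|_1\le k_0\|u_S\|_1$ for some $|S|\le s_0$. On this event, $SRE(s_0,k_0)$ holds with $\kappa=(1-\gamma/2)K$.*

To recover the original formulation we need its notation. Let $\rho_{\max}(s_0)$ be the maximum of $\|u\|_\Sigma^2$ over $s_0$-sparse unit vectors. Let $\alpha_0$ be the $\psi_2$ norm of a standard normal vector, which is an absolute constant. For $0<\epsilon\le1/2$, put
$$d_0=1+\|\alpha\|_2\|\beta\|_2,\qquad C_{s_0,k_0}=\frac{6(k_0+2)\sqrt{\rho_{\max}(s_0)}}{K},$$
$$L=\log\Big[2s_0\Big(\frac{15d_0}{2\epsilon}\Big)^{2s_0+1}\Big(\frac e{2s_0}\Big)^{2s_0}\max(p^{2s_0}q,\,pq^{2s_0})\Big].$$

**Corollary 1.** *There are absolute constants $c',\bar c>0$ with the following property. Under (3.1), if $0<\gamma\le1$ and*
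$$n>\frac{c'\alpha_0^4C_{s_0,k_0}^2}{\gamma^2}\max\Big(L,\frac{s_0}{30}\Big), \tag{3.4}$$
*then the conclusions of Theorem 2 hold with probability at least $1-\exp(-\bar c\gamma^2n/\alpha_0^4)$. The maximum in (3.4) equals $L$ whenever $s_0\le10d_0M/\epsilon$, and in particular whenever $s_0\le20M$.*

Theorem 2 of Zhao and Leng (2014) asserts $SRE(s_0,k_0)$ with this probability, under (3.4) with $L$ in place of the maximum. For $s_0\le10d_0M/\epsilon$ we therefore obtain it exactly as printed, with an explicit $\kappa$.

Just beyond this range $L$ turns negative, and the printed statement becomes false. Corollary 1 remains valid there, and Section 5 determines how much of the printed statement survives. Note also that (3.2), unlike (3.4), involves neither $\rho_{\max}(s_0)$ nor the signal size $d_0$.

## 4. Proof of the Structured RE Condition

### 4.1. Three lemmas

Every $u\in\mathcal J_0$ can be written as
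$$u=xy^T-\alpha\beta^T,\qquad \|x\|_1=1,\qquad\|x-\alpha\|_1\le\|x+\alpha\|_1. \tag{4.1}$$
To see this, rescale the two factors and, if necessary, change both of their signs. If their product is zero, take $x=\alpha$ and $y=0$. The first lemma says that the splitting
$$u=(x-\alpha)\beta^T+x(y-\beta)^T \tag{4.2}$$
involves little cancellation.

**Lemma 1.** *Under (4.1), $\|x-\alpha\|_1\|\beta\|_1\le2\|u\|_1$ and $\|y-\beta\|_1\le3\|u\|_1$.*

**Proof.** Column $j$ of $u$ is $u^{(j)}=y_jx-\beta_j\alpha$. Since $\|x\|_1=\|\alpha\|_1=1$, a suitable sign $t_j$ satisfies $|y_j-t_j\beta_j|=\big||y_j|-|\beta_j|\big|\le\|u^{(j)}\|_1$. By (4.1),
$$|\beta_j|\,\|x-\alpha\|_1\le\|t_j\beta_jx-\beta_j\alpha\|_1\le|t_j\beta_j-y_j|+\|u^{(j)}\|_1\le2\|u^{(j)}\|_1 .$$
Summing over $j$ gives the first bound. The second follows from (4.2) and the triangle inequality. ∎

Next we apply Maurey's sampling to each of the four factors in (4.2).

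**Lemma 2.** *For each integer $m\ge1$ there is a set $\mathcal F$ of at most $(e+2eM/m)^{4m}$ matrices with the following property. If $0\neq u\in\mathcal J_0$ and $v=u/\|u\|_1$, then some random element $Z$ of $\mathcal F$ satisfies*
$$EZ=v,\qquad E\|Z\|_\Sigma^2\le\|v\|_\Sigma^2+\frac{50}m .$$

**Proof.** Let $\mathcal G_r$ be the set of averages of $m$ vectors chosen, with repetition, from $\{0,\pm e_1,\dots,\pm e_r\}\subset R^r$. Counting multisets gives $|\mathcal G_r|\le\binom{2r+m}m\le(e+2er/m)^m$. Take
$$\mathcal F=\{2ab^T+3a'b'^T:\ a,a'\in\mathcal G_p,\ b,b'\in\mathcal G_q\}.$$

By (4.2) and Lemma 1, $v=2ab^T+3a'b'^T$ for four vectors of $\ell_1$ norm at most one. The vector $a$ is the mean of the random vector that equals $\mathrm{sign}(a_k)e_k$ with probability $|a_k|$, and $0$ with the remaining probability. Let $A_1,\dots,A_m$ be copies of this random vector. Define $B_j,A_i',B_j'$ in the same way from $b,a',b'$, with all $4m$ vectors independent. Put
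$$W_{ij}=2A_iB_j^T+3A_i'B_j'^T,\qquad Z=\frac1{m^2}\sum_{i,j=1}^mW_{ij}.$$
Then $Z\in\mathcal F$ and $EZ=EW_{ij}=v$. Also $\|W_{ij}\|_\Sigma\le5$, because $\Sigma$ has unit diagonal.

Now $E\|Z\|_\Sigma^2$ is the average of the $m^4$ numbers $E\langle W_{ij},W_{kl}\rangle_\Sigma$. Those with $i\ne k$ and $j\ne l$ equal $\|v\|_\Sigma^2$, by independence. The others form a fraction at most $2/m$ of the total, and each is at most $25$. ∎

Let $\Delta=\mathbb V^T\mathbb V/n-\Sigma$. The only fact we need about the random design is the standard bound for one pair of vectors.

**Lemma 3.** *For fixed $z,w\in R^{pq}$ and $0<\delta\le1$,*
$$P\big(|z^T\Delta w|>\delta\|z\|_\Sigma\|w\|_\Sigma\big)\le2e^{-n\delta^2/8}.$$

**Proof.** If $\|z\|_\Sigma\|w\|_\Sigma=0$, then $z^T\Delta w=0$ almost surely. So assume $\|z\|_\Sigma=\|w\|_\Sigma=1$, and put $r=\langle z,w\rangle_\Sigma$. The variables $V_i^T(z+w)$ and $V_i^T(z-w)$ are jointly normal and uncorrelated. By polarization, $z^T\Delta w$ is therefore an average of $n$ independent copies of
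$$\xi=\frac{1+r}2(g_1^2-1)-\frac{1-r}2(g_2^2-1),$$
where $g_1,g_2$ are independent $N(0,1)$. For $|t|\le1/4$ we have $Ee^{t(g_1^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$, and hence $Ee^{t\xi}\le e^{2t^2}$. Chernoff's bound with $t=\pm\delta/4$ gives the claim. ∎

### 4.2. Proof of Theorem 2

Put
$$Q=\frac{(1+k_0)^2s_0}{K^2},\qquad m=\lceil50Q\rceil,\qquad \ell=\log\Big(e+\frac{eM}{s_0}\Big),$$
and take $\mathcal F$ from Lemma 2. Since $2s_0\le m\le51Q$, condition (3.2) gives
$$2|\mathcal F|^2\le e^{9m\ell}\le e^{512Q\ell}\le e^{\gamma^2n/256}.$$
Apply Lemma 3 with $\delta=\gamma/4$ to every pair in $\mathcal F$. Outside an event of probability at most $2|\mathcal F|^2e^{-\gamma^2n/128}\le e^{-\gamma^2n/256}$,
$$|z^T\Delta w|\le\frac\gamma4\|z\|_\Sigma\|w\|_\Sigma\qquad\text{for all }z,w\in\mathcal F. \tag{4.3}$$

Fix a design satisfying (4.3). Let $u\ne0$ and $S$ be as in the theorem, and put $v=u/\|u\|_1$. The cone condition and (3.1) give
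$$1=\|v\|_1^2\le(1+k_0)^2s_0\|v_S\|_2^2\le Q\|v\|_\Sigma^2 .$$
Thus $50/m\le\|v\|_\Sigma^2$, and the random matrix of Lemma 2 satisfies $E\|Z\|_\Sigma^2\le2\|v\|_\Sigma^2$. Let $Z_1,Z_2$ be independent copies of $Z$. Averaging (4.3) over them, with the design held fixed, we get
$$|v^T\Delta v|=\big|E(Z_1^T\Delta Z_2)\big|\le\frac\gamma4\big(E\|Z\|_\Sigma\big)^2\le\frac\gamma2\|v\|_\Sigma^2 .$$
This is (3.3). Together with (3.1) it yields $\|\mathbb Vu\|_2^2/n\ge(1-\gamma/2)K^2\|u_S\|_2^2$, which implies the last assertion. ∎

## 5. Examples

This section justifies the corrections made in Section 3. Nothing in it is needed for Theorems 1 and 2 or Corollary 1.

### 5.1. Dense signals

When $s_0\ge M$, the sample size at which some $\kappa>0$ exists can be found by counting dimensions.

**Proposition 1.** *Let $s_0\ge M$. If $n<M$, then $SRE(s_0,k_0)$ fails for every design. If $n\ge4M$ and (3.1) holds, then it holds almost surely.*

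Consider the range $s_0>10d_0M/\epsilon$, the only one in which (3.4) can differ from the printed hypothesis. There the printed Theorem 2 is false if its hypothesis admits some $n<M$, and true if its hypothesis forces $n\ge4M$. Up to the value of $c'$, this settles all remaining cases. The first alternative does occur.

**Example 1.** Take $p=q=50$, $\Sigma=I$, $\epsilon=1/2$ and $\alpha=\beta=(1/50,\dots,1/50)^T$. Then $s_0=2500$, $d_0=1.02$ and $L<-4000$. Whatever $c'$ and $\bar c$ are, the printed theorem asserts that the structured RE condition has positive probability at $n=1$. By Proposition 1, that probability is zero.

### 5.2. The noise threshold and the sign

Suppose $\mathbb V^T\mathbb V/n=I$, so that $\kappa=1$ and both readings of $B_0$ give $4$. Write $\lambda=\lambda_n$ and $z=\mathbb V^T\varepsilon/n$. Over all matrices, the criterion in (2.1) is uniquely minimized by soft thresholding $\theta+z$ at level $\lambda/2$. If the result has rank one, it equals $\hat\alpha\hat\beta^T$.

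**Example 2.** Let $\alpha=e_1$ and $\beta=0.1\lambda e_1$, and let every entry of $\theta+z$ be $0.9\lambda$. Then $\|z\|_\infty<\lambda$, as the printed Theorem 1 requires. Every entry of $\hat\alpha\hat\beta^T$ is $0.4\lambda$, so $\|\hat\beta-\beta\|_1=(0.4pq-0.1)\lambda$. This exceeds the printed bound $12\lambda$ once $pq\ge31$.

**Example 3.** Let $\lambda<1/8$, $\alpha=e_1$ and $\beta=(1,-1+0.1\lambda,0,\dots,0)^T$. Let $z_{12}=-0.2\lambda$ be the only nonzero entry of $z$. The only nonzero row of $\hat\alpha\hat\beta^T$ is the first, which equals $(1-0.5\lambda,-1+0.4\lambda,0,\dots,0)$. Its entry of largest modulus is negative, so the sign convention forces $\hat\alpha=-e_1$. Thus $\|\hat\alpha-\alpha\|_1=2$, whereas the printed bound is $16\lambda<2$.

Both violations persist under small perturbations of $\mathbb V$ and $\varepsilon$. They therefore have positive probability when $\Sigma=I$ and $n\ge pq$.

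## 6. Discussion

The gain from the matrix structure appears in a single count. Sampling $m$ signed entries of a matrix has up to $\binom{2pq+m}m$ outcomes. Sampling $m$ signed rows and $m$ signed columns has at most $\binom{2p+m}m\binom{2q+m}m$. For a matrix of rank one, the two schemes have variance bounds of the same order.

The sampled matrix need not approximate its target to within $\gamma$. It only has to be unbiased, with a comparable second moment. For this reason $m$ does not depend on $\gamma$, and the rate $\gamma^{-2}$ is obtained without chaining.

Normality enters the proof of Theorem 2 only through Lemma 3, so any design with a similar bound for pairs can be treated in the same way. As in the original work, Theorem 1 concerns a global minimizer of the non-convex problem (2.1), and we do not address its computation.

## Appendix

**Proof of Theorem 1.** The first part is the usual Lasso argument of Bickel, Ritov, and Tsybakov (2009). Let $u=\hat\alpha\hat\beta^T-\theta$, and let $S$ be the support of $\theta$. Comparing the criterion at $(\hat\alpha,\hat\beta)$ and at $(\alpha,\beta)$ gives
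$$\frac1n\|\mathbb Vu\|_2^2\le\frac2n\varepsilon^T\mathbb Vu+\lambda_n(\|u_S\|_1-\|u_{S^c}\|_1).$$
If $u\ne0$, the noise condition then yields
$$\frac1n\|\mathbb Vu\|_2^2+\frac{\lambda_n}2\|u\|_1<2\lambda_n\|u_S\|_1 .$$
In particular $\|u_{S^c}\|_1<3\|u_S\|_1$, so $SRE(s_0,3)$ applies and
$$2\lambda_n\|u_S\|_1\le\frac{2\lambda_n\sqrt{s_0}}\kappa\cdot\frac{\|\mathbb Vu\|_2}{\sqrt n}\le\frac1n\|\mathbb Vu\|_2^2+\frac{\lambda_n^2s_0}{\kappa^2}.$$
Hence $\|u\|_1\le B_0\lambda_ns_0/2$, which also holds if $u=0$. Lemma 1 with $(x,y)=(\tau\hat\alpha,\tau\hat\beta)$ gives both bounds.

For the sign, let $h(y)=\max_jy_j+\min_jy_j$. The definition of $\mathcal E$ gives $h(-\hat\beta)\le0$. If $\tau=-1$, then
$$h(\beta)\le h(-\hat\beta)+2\|\tau\hat\beta-\beta\|_1\le3B_0\lambda_ns_0 .\qquad∎$$

**Proof of Corollary 1.** Since $\max(p^{2s_0}q,pq^{2s_0})=M^{2s_0}\min(p,q)$,
$$L=\log\frac{15s_0d_0\min(p,q)}\epsilon+2s_0\log\frac{15e\,d_0M}{4\epsilon s_0},$$
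and the first term is positive. If $s_0\le10d_0M/\epsilon$, then $L\ge2s_0\log(3e/8)>s_0/30$. As $d_0/\epsilon\ge2$, this proves the last assertion.

Let $\ell=\log(e+eM/s_0)$. If $s_0\le M$, then $s_0\ell\le s_0\log(2eM/s_0)\le L$. If $s_0>M$, then $s_0\ell\le2s_0$. In both cases $s_0\ell\le60\max(L,s_0/30)$.

Finally, $\rho_{\max}(s_0)\ge1$, so $C_{s_0,k_0}^2\ge36(1+k_0)^2/K^2$. Thus (3.4) implies (3.2) when $c'=2^{18}/\alpha_0^4$, and we may take $\bar c=\alpha_0^4/256$. ∎

**Proof of Proposition 1.** Suppose that $n<M$ and, say, $M=q$. Let $S$ index the first row, so that $|S|=q\le s_0$. Some nonzero matrix $w$ supported on $S$ satisfies $\mathbb Vw=0$. The matrices $u=tw-\theta$ lie in $\mathcal J_0$ and meet the cone condition for large $t$. As $t\to\infty$, $\|\mathbb Vu\|_2$ stays constant while $\|u_S\|_2\to\infty$. So no $\kappa>0$ exists. If $M=p$, use the first column instead.

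Now let $n\ge4M$, and write $\mathbb V=G\Sigma^{1/2}$ with $G$ a standard Gaussian matrix. Let $T$ be the set of matrices $u$ of rank at most two such that $\|u\|_2=1$ and $\|u_{S^c}\|_1\le k_0\|u_S\|_1$ for some $|S|\le s_0$. This set is compact and semialgebraic, and $\dim T<2(p+q)\le n$.

By (3.1), for each $u\in T$ the equation $G\Sigma^{1/2}u=0$ imposes $n$ independent linear conditions on $G$. The pairs $(G,u)$ that solve it thus form a semialgebraic set of dimension at most $npq-n+\dim T<npq$. Projection does not increase the dimension of a semialgebraic set (Bochnak, Coste, and Roy (1998, Section 2.8)), so the matrices $G$ that occur form a null set.

By compactness, $\min_{u\in T}\|\mathbb Vu\|_2>0$ almost surely. Since elements of $\mathcal J_0$ have rank at most two and $\|u_S\|_2\le\|u\|_2$, the structured RE condition follows. ∎
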